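# A Short Proof of Linear Speedup for Federated Multi-Level Compositional Optimization, with a Correction to the Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao (2024) introduced Fed-DR-SCGD for federated multi-level compositional problems and stated the rate $O((NT)^{-2/3})$ for $N$ heterogeneous workers and $T$ iterations. The published argument uses twenty-one lemmas and a potential function with four families of level-dependent weights. We derive this rate from three short lemmas and one induction, without a potential function. The theorem cannot be proved exactly as printed, because it is false: on a noiseless problem with two workers, the printed algorithm stays forever at a non-stationary point. Our proof therefore concerns a repaired algorithm, which applies each averaging step gradually and moves the projection. It makes as many oracle calls as the original and exchanges the same periodic messages. For every number of levels, it attains the claimed rate, sample complexity and communication complexity.

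## 1. Introduction

This paper is about the problem

$$\min_{x\in\mathbb R^{d_0}}\ \Phi(x)=F^{(K)}\circ\cdots\circ F^{(1)}(x),\qquad F^{(k)}=\frac1N\sum_{n=1}^N F_n^{(k)}, \tag{1}$$

in which worker $n$ can only sample its own functions $F_n^{(k)}=\mathbb E[F_n^{(k)}(\cdot\,;\xi)]:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$, and $d_K=1$.

On one machine, nested variance reduction finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ samples (Zhang & Xiao, 2021; Jiang et al., 2022). To divide this work among $N$ workers without transmitting Jacobian matrices, Gao (2024) proposed to track Jacobian-vector products and to average them every $p$ iterations. The method has step size $\gamma\eta$, momentum parameter $\alpha\eta^2$ and initial batch size $S$. Theorem 4.1 of that paper asserts that, for $\alpha$ of order $1/N$ and for $\gamma$ and $\eta p$ below certain constants,

$$\begin{aligned}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\bar x_t)\|^2=O\Big(&\frac1{\alpha\eta^2SNT}+\frac1{\eta^2ST}+\gamma^2\alpha^2p^2\eta^4+\gamma^2\alpha^2p^4\eta^6\\&+\gamma^4\alpha^2p^4\eta^6+\alpha^2\eta^2+\alpha^2p^2\eta^4+\frac{\alpha\eta^2}N\Big).\end{aligned} \tag{2}$$

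After tuning, the right side is $O((NT)^{-2/3})$. The published argument is long because it treats function estimators and product estimators separately, and then searches for weights that cancel all their interactions. **Does this rate have a short proof?**

It does, once the algorithm is corrected. Our contributions are the following.

- We show that (2) is false for the printed algorithm (Theorem 3.4), so some repair is unavoidable.
- We give a repair that keeps the estimators and the cost of an iteration (Algorithm 1).
- For the repaired algorithm we prove (2), after restoring an initial-gap term that it omits (Theorem 4.1). Only three of its eight terms are needed, and all constants are explicit. The proof, in Appendix B, uses no lemma from earlier work.

## 2. Related Work

### 2.1. Stochastic Compositional Optimization

Yang et al. (2019) studied multi-level problems and obtained rates whose exponents deteriorate with $K$. Zhang & Xiao (2021) and Jiang et al. (2022) reached $O(\epsilon^{-3})$ for every $K$. The latter use the STORM estimator of Cutkosky & Orabona (2019), together with a projection that keeps the Jacobian estimates bounded. Our Lemma B.3 is a form of the usual STORM variance recursion.

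The closest precedent for our induction is the single-machine momentum analysis of Jiang et al. (2026). They bound the time-averaged error and movement of the function estimators level by level. We apply this idea to both passes of the chain rule, with the disagreement between workers included. Closing a loop of inequalities between norms of whole sequences is the small-gain method, used in distributed optimization by Nedić et al. (2017).

### 2.2. Federated Stochastic Compositional Optimization

The doubly recursive estimators and the target rate are due to Gao (2024). We know of no other proof or correction of that paper's theorem. Tarzanagh et al. (2023) view a variable and its estimators as coupled sequences, and report the same orders of complexity for a different federated scheme. Khanduri et al. (2023) show that plain federated averaging fails on heterogeneous compositional problems. Theorem 3.4(a) shows a similar failure for Fed-DR-SCGD.

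For single-level convex problems, Dahan et al. (2026) explain that synchronization can bias a STORM estimator and increase its variance. They correct this with a mini-batch at each synchronization. We spread the synchronization over time instead. This is related to elastic averaging (Zhang et al., 2015), to pseudo-synchronization (Naganuma et al., 2025), and to the zero-sum local corrections of Liang et al. (2019).

## 3. Doubly Recursive Gradient Descent with Gradual Averaging

### 3.1. Problem Setup

Norms are Euclidean for vectors and operator norms for matrices. A bar denotes the mean over workers. The sampled functions are continuously differentiable, their values and Jacobians are unbiased, and $\Delta=\Phi(x_0)-\inf\Phi$ is finite. The following hold for all $n,k,h,h'$, with positive constants $C,L,\sigma,\delta$.

**Assumption 3.1.** $\mathbb E\|\nabla F_n^{(k)}(h;\xi)\|^2\le C^2$ and $\mathbb E\|\nabla F_n^{(k)}(h;\xi)-\nabla F_n^{(k)}(h';\xi)\|^2\le L^2\|h-h'\|^2$.

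**Assumption 3.2.** $\mathbb E\|F_n^{(k)}(h;\xi)-F_n^{(k)}(h)\|^2\le\sigma^2$ and $\mathbb E\|\nabla F_n^{(k)}(h;\xi)-\nabla F_n^{(k)}(h)\|^2\le\sigma^2$.

**Assumption 3.3.** $\|F_n^{(k)}(h)-F^{(k)}(h)\|\le\delta$ and $\|\nabla F_n^{(k)}(h)-\nabla F^{(k)}(h)\|\le\delta$.

This is the setting of Gao (2024). We adopt three conventions that its proof uses without stating them.

1. Assumption 3.1 is in mean square. It is printed with first moments but used with second moments, as in Eqs. (58) and (86) there.
2. The forward and backward passes use independent samples. Eq. (85) there needs this to discard a cross term.
3. The workers agree on their initial estimators, as Eq. (72) there requires.

The counterexamples below hold with or without these conventions.

We write $a=\alpha\eta^2$ and $L_\Phi=L\sum_{k=1}^KC^{K+k-2}$. Let $P_k$ be the Euclidean projection onto the centered ball of radius $C^{K-k+1}$.

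### 3.2. Instant Averaging Prevents Convergence

Put $h^{(0)}=x$ and $v^{(K+1)}=1$. With the indices of the samples suppressed, a local step of the printed Fed-DR-SCGD is

$$\begin{aligned}
x_{n,t+1}&=x_{n,t}-\gamma\eta\, v^{(1)}_{n,t},\\
h^{(k)}_{n,t+1}&=(1-a)\big(h^{(k)}_{n,t}-F_n^{(k)}(h^{(k-1)}_{n,t};\xi)\big)+F_n^{(k)}(h^{(k-1)}_{n,t+1};\xi),\\
v^{(k)}_{n,t+1}&=\Pi_k\Big[(1-a)\big(v^{(k)}_{n,t}-\nabla F_n^{(k)}(h^{(k-1)}_{n,t};\xi)^\top v^{(k+1)}_{n,t}\big)+\nabla F_n^{(k)}(h^{(k-1)}_{n,t+1};\xi)^\top v^{(k+1)}_{n,t+1}\Big].
\end{aligned} \tag{3}$$

The second line runs over $k=1,\dots,K-1$ and the third over $k=K,\dots,1$. Each worker initializes its estimators by a forward and a backward pass through its own functions. After every $p$-th step, all variables are overwritten by their means.

The map $\Pi_k$ is described as a projection, which suggests $\Pi_k=P_k$, whereas Lemma C.21 of Gao (2024) specifies $\Pi_kv=v/3$. Both readings fail.

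**Theorem 3.4.** *For each $K\ge2$ and each reading of $\Pi_k$, there is a noiseless problem satisfying Assumptions 3.1–3.3, with $d_0=1$ and $\Phi'(x_0)=1$, on which the printed algorithm behaves as follows for all $a,\gamma\eta\in(0,1]$ and all $p,S$.*

*(a) If $\Pi_k=P_k$, then $\bar x_t=x_0$ for all $t$. If the initial estimators are instead averaged level by level, then $\bar x_t\to x_0$.*

*(b) If $\Pi_kv=v/3$, then $|\bar x_t-x_0|\le\gamma\eta(3K+aT)$ for all $t\le T$.*

*In both cases (2) is false, even if $1/(\gamma\eta T)$ is added to its right side.*

The proof is in Appendix A. The gap behind (a) is that Lemmas C.11–C.14 of Gao (2024) use the local recursion (3) at communication steps too, where it does not hold.

### 3.3. Our Algorithm

**Key Idea.** A STORM estimator stays accurate because it records every change in its argument. The overwrite changes the arguments without this being recorded. Recording the jump in one step would be noisy, since it can be $p$ times as long as an ordinary step and enters the variance squared. We therefore cut it into $p$ equal parts and apply one part in each step of the next period. These corrections sum to zero over the workers, so they disappear from the recursion for every mean.

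The projection serves to bound the vector that multiplies a Jacobian. We apply it to that vector only, and leave the stored estimator unprojected. The estimators $h^{(k)}$ and $v^{(k)}$ then obey the same recursion.

**Algorithm.** Let $m=2K-1$, and list the variables in the order in which they are computed:

$$z=(z^0,z^1,\dots,z^m)=(x,\ h^{(1)},\dots,h^{(K-1)},\ v^{(K)},\dots,v^{(1)}).$$

Define

$$\begin{aligned}
G_n^{k}(z;\xi)&=F_n^{(k)}(h^{(k-1)};\xi), &&1\le k<K,\\
G_n^{2K-k}(z;\xi)&=\nabla F_n^{(k)}(h^{(k-1)};\xi)^\top P_{k+1}v^{(k+1)}, &&1\le k\le K.
\end{aligned} \tag{4}$$

The map $G_n^j$ depends only on the blocks $z^i$ with $i<j$. We write $G_n^j(z)=\mathbb E\,G_n^j(z;\xi)$ and $G^j=\frac1N\sum_nG_n^j$.

---

**Algorithm 1** Fed-DR-SCGD with gradual averaging

**Input:** $x_0$; $\alpha,\gamma,\eta>0$; integers $p,S,T\ge1$. All samples are independent.

**Initialization:** Set $z^0_{n,0}=x_0$. For $j=1,\dots,m$ in turn, each worker evaluates $G_n^j(z_{n,0};\cdot)$ on $S$ samples, and every $z^j_{n,0}$ is set to the mean of these $NS$ values.

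**For** $t=0,\dots,T-1$, each worker $n$ does the following.

1. If $p$ divides $t$, obtain $\bar z_t$ from the server and set $c_{n,t}=(z_{n,t}-\bar z_t)/p$. Otherwise set $c_{n,t}=c_{n,t-1}$.
2. Set $z^0_{n,t+1}=z^0_{n,t}-\gamma\eta\,z^m_{n,t}-c^0_{n,t}$.
3. For $j=1,\dots,m$, draw one sample $\xi^j_{n,t+1}$ and set
$$z^j_{n,t+1}=(1-a)\big(z^j_{n,t}-G_n^j(z_{n,t};\xi^j_{n,t+1})\big)+G_n^j(z_{n,t+1};\xi^j_{n,t+1})-c^j_{n,t}.$$

---

**Discussions.** As in the original, an iteration evaluates each block's map twice on one sample. Every $p$ iterations a worker exchanges $x$, the $h^{(k)}$ and the $v^{(k)}$, and no Jacobian matrix is sent. The additional costs are the stored vector $c_{n,t}$ and, once, the $2K-1$ single-block exchanges of the initialization. We do not claim that this is the only possible repair.

## 4. Convergence Analysis

### 4.1. Convergence Rate

Set

$$\Lambda=5^{2K-1}L_\Phi,\qquad \tau=\frac{\sqrt{\sigma^2+\delta^2}}{\min\{1,\ C^{K-1},\ LC^{K-1}\}}.$$

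**Theorem 4.1.** *Under Assumptions 3.1–3.3, if*

$$\gamma\le\frac{\sqrt{\alpha N}}{6\Lambda},\qquad \eta\le\frac1{12\Lambda\gamma p},\qquad \alpha\eta^2p\le\frac1{20}, \tag{5}$$

*then Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\bar x_t)\|^2\le\frac{4\Delta}{\gamma\eta T}+54\Lambda^2\tau^2\Big(\frac1{\alpha\eta^2SNT}+\alpha^2p^2\eta^4+\frac{\alpha\eta^2}N\Big). \tag{6}$$

*Remark 4.2.* The three terms in parentheses all occur in (2). The term containing $\Delta$ is present in Eq. (150) of Gao (2024) and is lost by Eq. (155). It cannot be dropped in general: take $T=1$, let $S\to\infty$, and then let $\eta\to0$. When $\eta S=O(\gamma)$, as in that paper's tuning, it is $O(1/(\eta^2ST))$, and (6) gives (2) verbatim.

*Remark 4.3.* The first two conditions in (5) have the same form as those of Gao (2024), with different constants. The third follows from that paper's conditions $\alpha\le C/N$ and $\eta\le\min\{1,1/(20pC)\}$. In both analyses the constants may grow exponentially with $K$, while the exponents of $N$ and $T$ do not depend on $K$.

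*Remark 4.4.* For $T\ge N^2$, choose

$$\alpha=\frac1N,\qquad\gamma=\frac1{6\Lambda},\qquad p=S=\big\lceil(T/N^2)^{1/3}\big\rceil,\qquad\eta=\frac1{5p}.$$

Then (5) holds, and (6) becomes

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\bar x_t)\|^2=O\Big(\frac pT+\frac1{N^2p^2}\Big)=O\Big(\frac1{N^{2/3}T^{2/3}}\Big).$$

For $\epsilon\le1/N$, the left side is therefore at most $\epsilon^2$ after $O(1/(N\epsilon^3))$ samples per worker and $O(1/\epsilon^2)$ communication rounds. These are the complexities claimed by Gao (2024), whose choice $p=O(1/(N\epsilon))$ likewise requires $\epsilon=O(1/N)$.

### 4.2. Proof Sketch

We measure every quantity in one root-mean-square norm, taken over time, workers and samples. Each block has an *error*, its distance from the exact value at $\bar x_t$, and a *movement*, the size of its local updates. Up to noise, the error of a block is bounded by its own movement and by earlier errors. Its movement is bounded by earlier movements and by a small multiple of the errors.

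One induction along the $2K-1$ estimator blocks then bounds the gradient error by a multiple of the movement of $x$, plus noise. For a small step size, this is at most half the gradient norm, plus noise. The descent inequality finishes the argument. Appendix B gives the complete proof.

## 5. Conclusion

Fed-DR-SCGD as printed need not approach a stationary point. With gradual averaging and a relocated projection, it has the linear speedup claimed for it. The same changes turn its two recursions into a single chain of Lipschitz maps, which one induction suffices to analyze.

## A. Proof of Theorem 3.4

**(a)** First let $K=2$. Take $N=2$, $x_0=1$ and $s_n=(-1)^n$. Choose smooth, compactly supported functions with

$$F_n^{(1)}(x)=(x^2/2,\ s_nx)\ \text{ on }[-3,3],\qquad F_n^{(2)}(y)=y_1-s_ny_2\ \text{ on }[-3,3]^2.$$

They are nonlinear and satisfy the assumptions, necessarily with $C\ge\sqrt2$. On $[-2,2]$ we have $\Phi(x)=x^2/2$.

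We claim that the state always has the form

$$x_{n,t}=x_t,\qquad h^{(1)}_{n,t}=(x_t^2/2,\ s_n\rho_t),\qquad v^{(2)}_{n,t}=(1,\ -s_n\beta_t),\qquad v^{(1)}_{n,t}=x_t-b_t,$$

with $x_t,\beta_t,b_t\in[0,1]$ and $|\rho_t-x_t|\le1$. Such states lie where the formulas above apply, and both projections fix them.

The printed initialization gives $\rho_0=\beta_0=b_0=1$. Averaging it level by level gives $\rho_0=\beta_0=b_0=0$. Substitution in (3) shows that a local step is

$$\begin{aligned}
x_{t+1}&=(1-\gamma\eta)x_t+\gamma\eta\, b_t,&\rho_{t+1}-x_{t+1}&=(1-a)(\rho_t-x_t),\\
\beta_{t+1}&=(1-a)\beta_t+a,& b_{t+1}&=(1-a)b_t+a.
\end{aligned}$$

Communication resets $\rho$ and $\beta$ to $0$ and leaves $x$ and $b$ unchanged. Both operations preserve the claimed form and bounds.

If $b_0=1$, then $b_t=x_t=1$ for all $t$. If $b_0=0$, then $b_t\to1$, and hence $x_t\to1$. For $K>2$, insert $K-2$ innermost levels that are smooth, compactly supported and equal to the identity on $[-3,3]$. They merely copy $x_t$ forward and $x_t-b_t$ backward.

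**(b)** Take $N=1$, $x_0=0$ and $F^{(k)}=\sin$ for every $k$. The function estimators are then exact, so $|h^{(k)}_{t+1}-h^{(k)}_t|\le\gamma\eta|v^{(1)}_t|$. Also $v_0^{(k)}=1$. By (3),

$$3|v^{(K)}_{t+1}|\le|v^{(K)}_t|+a+\gamma\eta|v^{(1)}_t|,\qquad 3|v^{(k)}_{t+1}|\le|v^{(k)}_t|+|v^{(k+1)}_t|+|v^{(k+1)}_{t+1}|\quad(k<K).$$

Let $V_k=\sum_{t=0}^T|v^{(k)}_t|$. Summing over $t<T$ gives $2V_K\le3+aT+V_1$ and $2V_k\le3+2V_{k+1}$. Thus $V_1\le3K+aT$, and (b) follows from $|x_t|\le\gamma\eta V_1$.

**Failure of (2).** Fix admissible $\alpha,\gamma,p,S$. Every sufficiently small $\eta$ is then admissible. In case (a), let $T\to\infty$ and then $\eta\to0$. In case (b), put $T=\lceil\eta^{-5/2}\rceil$ and let $\eta\to0$. In both cases the left side of (2) tends to $1$, while its right side and $1/(\gamma\eta T)$ tend to $0$. ∎

## B. Proof of Theorem 4.1

For a random array $w=(w_{n,t})$, define the norm

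$$\|w\|_*=\Big(\frac1{NT}\sum_{n=1}^N\sum_{t=0}^{T-1}\mathbb E\|w_{n,t}\|^2\Big)^{1/2}.$$

A sequence without a worker index is regarded as constant in $n$. Writing $\tilde w=w-\bar w$, we have $\|w\|_*^2=\|\bar w\|_*^2+\|\tilde w\|_*^2$.

Algorithm 1 has the form $z_{n,t+1}=z_{n,t}+u_{n,t}-c_{n,t}$, with local updates

$$u^0_{n,t}=-\gamma\eta\, z^m_{n,t},\qquad u^j_{n,t}=G_n^j(z_{n,t+1};\xi^j_{n,t+1})-(1-a)G_n^j(z_{n,t};\xi^j_{n,t+1})-az^j_{n,t}. \tag{7}$$

Since $\bar c_t=0$, we have $\bar z_{t+1}=\bar z_t+\bar u_t$. The exact values of the blocks at a point $x$ are defined recursively by $y^0(x)=x$ and $y^j(x)=G^j(y(x))$.

**Lemma B.1 (the maps).** *There are $\kappa_{ji}\ge0$ such that the numbers $\ell_0=1$, $\ell_j=\sum_{i<j}\kappa_{ji}\ell_i$ are positive, $\ell_m=L_\Phi$, and, for all $n,z,z'$ and $1\le j\le m$,*

$$\big(\mathbb E\|G_n^j(z;\xi)-G_n^j(z';\xi)\|^2\big)^{1/2}\le\sum_{i<j}\kappa_{ji}\|z^i-z'^i\|, \tag{8}$$

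$$\mathbb E\|G_n^j(z;\xi)-G^j(z)\|^2\le\ell_j^2\tau^2. \tag{9}$$

*Moreover $y^m=\nabla\Phi$, and $\nabla\Phi$ is $L_\Phi$-Lipschitz.*

*Proof.* Let $j=k<K$. Integrating the Jacobian along a segment gives (8) with the single coefficient $C$ on $h^{(k-1)}$. So $\ell_k=C^k\ge\min\{1,C^{K-1}\}$. The left side of (9) is at most $\sigma^2+\delta^2\le\ell_k^2\tau^2$.

Let $j=2K-k$. The projection $P_{k+1}$ is nonexpansive and its values have norm at most $C^{K-k}$. Hence (8) holds with coefficient $LC^{K-k}$ on $h^{(k-1)}$ and, if $k<K$, coefficient $C$ on $v^{(k+1)}$. Therefore

$$\ell_{2K-k}=LC^{K-1}(1+C+\dots+C^{K-k}),$$

which equals $L_\Phi$ for $k=1$. The left side of (9) is at most $(\sigma^2+\delta^2)C^{2(K-k)}\le\ell_j^2\tau^2$.

Since $\|\nabla F^{(k)}\|\le C$, the projections fix the exact values, and $y^m=\nabla\Phi$ is the chain rule. By (8), Jensen's inequality and induction, each $y^j$ is $\ell_j$-Lipschitz. ∎

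By (8), (9) and induction, all iterates are square integrable, so every norm below is finite.

We use (8) in the following form. Suppose the blocks $i<j$ of $w_{n,t}$ and $w'_{n,t}$ are determined before $\xi^j_{n,t+1}$ is drawn. Conditioning and the triangle inequality for $\|\cdot\|_*$ give

$$\frac1{\ell_j}\big\|G_n^j(w_{n,t};\xi^j_{n,t+1})-G_n^j(w'_{n,t};\xi^j_{n,t+1})\big\|_*\le\max_{i<j}\frac{\|w^i-w'^i\|_*}{\ell_i}. \tag{10}$$

By Jensen's inequality, the same bound holds for the mean maps $G_n^j(\cdot)$.

**Lemma B.2 (gradual averaging).** *For $0\le j\le m$,*

$$\|z^j_{n,t+1}-z^j_{n,t}\|_*\le2\|u^j\|_*,\qquad\|\tilde z^j\|_*\le2p\|u^j\|_*.$$

*Proof.* Omit $j$, and set $u_{n,t}=0$ for $t<0$. If $p$ divides $s$ and $s\le t\le s+p$, then

$$\tilde z_{n,t}=\Big(1-\frac{t-s}p\Big)\tilde z_{n,s}+\sum_{i=s}^{t-1}\tilde u_{n,i}. \tag{11}$$

Take $t=s+p$ and recall that $\tilde z_{n,0}=0$. This shows that the correction $c$ used during a period is the time average of $\tilde u$ over the preceding period. Jensen's inequality gives $\|c\|_*\le\|\tilde u\|_*\le\|u\|_*$, which proves the first bound.

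Eq. (11) also gives $\|\tilde z_{n,t}\|\le p\|c_{n,t}\|+\sum_{i=1}^p\|\tilde u_{n,t-i}\|$. Delaying $\tilde u$ does not increase its norm, so the second bound follows. ∎

**Lemma B.3 (tracking).** *Let $a\le1$ and $1\le j\le m$, and put $e^j_t=\bar z^j_t-\frac1N\sum_nG_n^j(z_{n,t})$. Then*

$$\|e^j\|_*\le\frac{\ell_j\tau}{\sqrt{aNST}}+\frac{\|u^j\|_*}{\sqrt{aN}}.$$

*Proof.* Order the samples by time and then by block. Let $\mathbb E'$ condition on all samples preceding block $j$ at time $t+1$. This fixes $z_{n,t}$ and the blocks $i<j$ of $z_{n,t+1}$. Hence the $u^j_{n,t}$ are conditionally independent over $n$, and

$$\mathbb E'u^j_{n,t}=G_n^j(z_{n,t+1})-(1-a)G_n^j(z_{n,t})-az^j_{n,t}.$$

Together with $\bar z_{t+1}=\bar z_t+\bar u_t$, this gives

$$e^j_{t+1}=(1-a)e^j_t+\frac1N\sum_n\big(u^j_{n,t}-\mathbb E'u^j_{n,t}\big).$$

All cross terms have mean zero, and a variance is at most the second moment. So

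$$\mathbb E\|e^j_{t+1}\|^2\le(1-a)\mathbb E\|e^j_t\|^2+\frac1{N^2}\sum_n\mathbb E\|u^j_{n,t}\|^2.$$

Summing over $t<T$ yields $aT\|e^j\|_*^2\le\mathbb E\|e^j_0\|^2+\frac TN\|u^j\|_*^2$. Finally, $e^j_0$ is the mean of $NS$ conditionally independent centered terms, each with variance at most $\ell_j^2\tau^2$ by (9). Thus $\mathbb E\|e_0^j\|^2\le\ell_j^2\tau^2/(NS)$. ∎

**Proof of Theorem 4.1.** Put

$$q=2p+\frac1{\sqrt{aN}},\qquad\iota=\frac\tau{\sqrt{aNST}},\qquad\theta=aq\tau+\iota.$$

The conditions (5) imply

$$aq\le\frac1{10}+\frac1{\sqrt{20}}<\frac13,\qquad\Lambda\gamma\eta q\le\frac16+\frac16=\frac13. \tag{12}$$

Write $y_t=y(\bar x_t)$. Define the scaled error, the scaled movement and their running maximum by

$$R_j=\frac{\|z^j-y^j\|_*}{\ell_j},\qquad U_j=\frac{q\|u^j\|_*}{\ell_j},\qquad Y_j=\max_{i\le j}\max\{R_i,U_i\}.$$

*Step 1: one block.* Let $j\ge1$. We have

$$z^j_{n,t}-y^j_t=\tilde z^j_{n,t}+e^j_t+\frac1N\sum_{n'}\big(G^j_{n'}(z_{n',t})-G^j_{n'}(y_t)\big).$$

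Bounding the three terms by Lemma B.2, Lemma B.3 and (10), respectively, gives

$$R_j\le U_j+\iota+Y_{j-1}. \tag{13}$$

With $\xi=\xi^j_{n,t+1}$, Eq. (7) can be rearranged as

$$\begin{aligned}u^j_{n,t}={}&\big[G_n^j(z_{n,t+1};\xi)-G_n^j(z_{n,t};\xi)\big]+a\big[G_n^j(z_{n,t};\xi)-G_n^j(y_t;\xi)\big]\\&+a\big[G_n^j(y_t;\xi)-G^j(y_t)\big]+a\big[y^j_t-z^j_{n,t}\big].\end{aligned}$$

Apply (10) and Lemma B.2 to the first bracket, (10) to the second, and (9) to the third. This gives

$$U_j\le2Y_{j-1}+aq\,(Y_{j-1}+\tau+R_j). \tag{14}$$

Substituting (13) in (14) and using $aq\le\frac13$, we get $U_j\le4Y_{j-1}+\frac32aq\tau+\frac12\iota$. Then (13) gives $R_j\le5Y_{j-1}+\frac32\theta$. Hence

$$Y_j+\theta\le5\,(Y_{j-1}+\theta). \tag{15}$$

*Step 2: the whole chain.* Let $g=\|\nabla\Phi(\bar x_t)\|_*$, so that $g^2$ is the left side of (6). Let $r=\|z^m_{n,t}-\nabla\Phi(\bar x_t)\|_*=L_\Phi R_m$. Lemma B.2 gives $R_0\le U_0$, so

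$$Y_0=U_0=q\gamma\eta\|z^m\|_*\le q\gamma\eta\,(g+r).$$

Iterating (15) and using (12), we obtain $r\le\Lambda(Y_0+\theta)\le\frac13(g+r)+\Lambda\theta$. Thus $r\le\frac12g+\frac32\Lambda\theta$, and

$$r^2\le\tfrac12g^2+\tfrac92\Lambda^2\theta^2. \tag{16}$$

*Step 3: descent.* We have $\bar x_{t+1}=\bar x_t-\gamma\eta\,\bar z^m_t$, and $\gamma\eta L_\Phi\le1$ by (12). Smoothness gives

$$\begin{aligned}\Phi(\bar x_{t+1})-\Phi(\bar x_t)&\le-\gamma\eta\langle\nabla\Phi(\bar x_t),\bar z^m_t\rangle+\frac{\gamma\eta}2\|\bar z^m_t\|^2\\&=\frac{\gamma\eta}2\Big(\|\bar z^m_t-\nabla\Phi(\bar x_t)\|^2-\|\nabla\Phi(\bar x_t)\|^2\Big).\end{aligned}$$

Take expectations and sum over $t<T$. Since averaging over workers does not increase $\|\cdot\|_*$, we get $g^2\le2\Delta/(\gamma\eta T)+r^2$. By (16),

$$g^2\le\frac{4\Delta}{\gamma\eta T}+9\Lambda^2\theta^2.$$

Finally, the Cauchy–Schwarz inequality gives

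$$\theta^2=\tau^2\Big(2ap+\sqrt{\frac aN}+\frac1{\sqrt{aNST}}\Big)^2\le6\tau^2\Big(a^2p^2+\frac aN+\frac1{aNST}\Big).$$

With $a=\alpha\eta^2$, this proves (6). ∎
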